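\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rg}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}

\title[When is the stochastic maximum principle sufficient?]{When is the stochastic maximum principle sufficient? A Kalman-type criterion for linear dynamics and an error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
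We ask when the first-order stochastic maximum principle (SMP) identifies the optimal controls, singular ones included. The control set is compact and the diffusion coefficient is uncontrolled. For linear dynamics $dX=(AX+Gv)dt+\Sigma dB$ and a control set with nonempty interior, the SMP is sufficient for all costs with bounded second derivatives in the state if and only if the controllable subspace of $(A,G)$ lies in the range of $\Sigma$. In particular, hypoellipticity is not enough, even when the control acts only in noisy directions. Under the criterion, and also for nonlinear uniformly elliptic systems with suitable $C^2$ bounds, a control that violates the SMP by $\Delta$ is $C\Delta^\alpha$-optimal for every $\alpha<1/2$. This fails for $\alpha>1/2$. For mean-field problems the bound applies to the problem linearized in the law, and to the original problem when the law enters only through state costs that are convex under mixtures. The proofs use conditional Brenier maps and a cascade of short oscillating pulses.
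\end{abstract}

\maketitle

\section{Introduction}

Let a controlled state of mean-field type be given by
\begin{equation}\label{state}
dX_t=b(t,X_t,P_{X_t},v_t)dt+\sigma(t,X_t,P_{X_t})dB_t,\qquad X_0=x\in\R^n,
\end{equation}
where $P_{X_t}$ is the law of $X_t$, and let the cost to be minimized be
\begin{equation}\label{cost}
J(v)=\E\Big\{\int_0^Th(t,X_t,P_{X_t},v_t)dt+\Phi(X_T,P_{X_T})\Big\}.
\end{equation}
Controls are progressively measurable and take values in a compact set $U\subset\R^k$. The classical problem is the case in which nothing depends on the law.

The stochastic maximum principle (SMP) says that an optimal control minimizes the Hamiltonian $H=p\cdot b+\operatorname{tr}(q^\top\sigma)+h$ along its own state and adjoint processes. We refer to Bismut \cite{Bis}, Peng \cite{Peng} and Yong and Zhou \cite{YZ} for the classical problem, and to Buckdahn, Li and Ma \cite{BLM} for \eqref{state}--\eqref{cost}.

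\begin{definition}
Let $H^u(t,v)$ be the Hamiltonian evaluated at $v\in U$ along the state and adjoint processes of a control $u$. The \emph{defect} of $u$ is
\[
\Delta(u)=\E\int_0^T\Big(H^u(t,u_t)-\min_{v\in U}H^u(t,v)\Big)dt .
\]
We call $u$ an \emph{extremal} if $\Delta(u)=0$.
\end{definition}

When the Hamiltonian is constant on part of $U$, an extremal is called singular. Second-order necessary conditions for singular controls were studied by Tang \cite{Tang} and Zhang and Zhang \cite{ZZ}, and for \eqref{state}--\eqref{cost} by Guo and Xiong \cite{GX}. Their purpose is to discard extremals that are not optimal. In the example that motivates \cite{GX}, the noise vanishes along the singular trajectory. This raises a prior question: for which systems can a non-optimal extremal exist at all?

The usual sufficiency theorems assume convexity in the state; see \cite{YZ}, and \cite{ABC,CD} in the mean-field case. Hambly and Jettkant \cite{HJ} use convexity in the measure for a different principle, formulated for the Fokker--Planck equation. If the noise is nondegenerate and the Hamiltonian has a unique, Lipschitz minimizer, the uniqueness theorems of Ma, Protter and Yong \cite{MPY} and Delarue \cite{Del} can replace convexity. That route excludes singular and bang-bang problems. Extremal feedback controls of completely observed diffusions were studied by Haussmann \cite{Hau}. Quantities like $\Delta$ are what the method of successive approximations drives to zero \cite{JX,KSS}. In \cite{KSS}, the passage to a rate of convergence of the cost again uses convexity.

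\begin{exmp}\label{ex}
Consider the controlled Langevin system
\[
dX^1_t=X^2_t\,dt,\qquad dX^2_t=v_t\,dt+dB_t,\qquad U=[-1,1].
\]
It is hypoelliptic, and every control can be removed by Girsanov's theorem. One might expect it to behave like a nondegenerate system. We shall construct a bounded $C^\infty$ running cost for which it has a non-optimal extremal. The Hamiltonian is strictly convex in $v$ for every $t<T$, and becomes singular only at $t=T$.
\end{exmp}

Our main result settles the question for all linear dynamics
\begin{equation}\label{lin}
dX_t=(AX_t+Gv_t)dt+\Sigma\,dB_t,\qquad X_0=x,
\end{equation}
with constant matrices, when $U$ has nonempty interior. The SMP is sufficient for all classical costs in the class of Section 3 exactly when
\begin{equation}\label{kal}
\mathcal R:=\Rg[G,AG,\dots,A^{n-1}G]\subset\Rg\Sigma .
\end{equation}
Thus the noise must act directly in every direction that the control can eventually reach. The positive half rests on an error bound for nonlinear elliptic systems in a random environment, with the optimal threshold $1/2$ for the exponent. This bound also applies to mean-field problems. Necessity is proved only for \eqref{lin}, and the endpoint exponent $1/2$ is left open.

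Section 2 collects three preliminary estimates, and Section 3 states the results. Section 4 treats a backward equation whose driver is a divergence. Section 5 deduces the error bound. Non-optimal extremals are constructed in Section 6.

\section{Preliminaries}

We write $\|\cdot\|_j$ and $\|\cdot\|_{j+\beta}$ for the norms of $C_b^j(\R^n)$ and $C_b^{j+\beta}(\R^n)$, and $\iota_1,\dots,\iota_n$ for the standard basis. Consider
\begin{equation}\label{ref}
dX_t=b_0(t,X_t)dt+\sigma(t,X_t)dW_t,
\end{equation}
with $W$ a Brownian motion. In this section the coefficients are deterministic, measurable in $t$ and smooth in $x$, with bounded $x$-derivatives of all positive orders. We assume that $a:=\sigma\sigma^\top\ge K^{-1}I$, and that $\sigma$, $b_0(t,0)$ and the first two $x$-derivatives of $b_0,\sigma$ are bounded by $K$. Unless stated otherwise, constants $C$ depend only on $K$, $T$, the dimensions and the exponents in use. Let $\mathcal L$ be the generator of \eqref{ref} and $P_{t,s}$ its transition operators.

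\begin{lemma}\label{semi}
Let $t<s$, $0<\beta<1$ and $\varphi\in C_b^\infty$. Then
\begin{gather*}
\|P_{t,s}\varphi\|_j\le C\|\varphi\|_j\quad(j\le2),\qquad
\|P_{t,s}\varphi\|_{j+1}\le C(s-t)^{-1/2}\|\varphi\|_j\quad(j\le1),\\
\|P_{t,s}\varphi\|_{2+\beta}\le C(s-t)^{-(1+\beta)/2}\|\varphi\|_1 .
\end{gather*}
The first two bounds hold for all integers $j\ge0$ if $C$ may depend on higher derivatives of the coefficients.
\end{lemma}

\begin{proof}
The first two bounds are standard: one differentiates the stochastic flow and the Bismut--Elworthy--Li formula \cite{EL}. By Krylov and Priola \cite[Theorem 2.8, Remark 2.9]{KP}, the solution of $\partial_ty+\mathcal Ly=f$, $y(s)=\varphi$, satisfies
\[
\sup_t\|y(t)\|_{2+\beta}\le C\big(\|\varphi\|_{2+\beta}+\sup_t\|f(t)\|_\beta\big).
\]
Apply this to $P_{t,s}\varphi$ and to $(s-t)P_{t,s}\varphi$. It follows that $\|P_{t,s}\varphi\|_{2+\beta}$ is bounded both by $C\|\varphi\|_{2+\beta}$ and by $C(s-t)^{-1}\|\varphi\|_\beta$. Use the former for the mollification of $\varphi$ at scale $\sqrt{s-t}$, and the latter for the remainder.
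\end{proof}

\begin{lemma}\label{score}
Let $X$ solve \eqref{ref} from any fixed point at time $s$. For $s\le t<t'\le T$ put $N=\int_t^{t'}(a^{-1}\sigma)(r,X_r)dW_r$. Then, for $1\le m<\infty$,
\[
\big\|\E[N\mid X_{t'}]\big\|_{L^m}\le C(t'-t)(t'-s)^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use the Malliavin derivative $D$ and its adjoint, the Skorokhod integral \cite{Nua}. If $\mathsf J$ is the Jacobian of the flow, then $D_rX_{t'}=\mathsf J_{t'}\mathsf J_r^{-1}\sigma_r$. Fix $i$, and set $y=\int_t^{t'}\mathsf J_r^{-1}\iota_i\,dr$ and $\kappa^l_r=\sigma_r^\top a_r^{-1}\mathsf J_r\iota_l$. For $\varphi\in C_b^1$,
\[
\E[\varphi(X_{t'})N^i]=\E[\nabla\varphi(X_{t'})\cdot\mathsf J_{t'}y]
=\frac1{t'-s}\sum_l\E\int_s^{t'}D_r[\varphi(X_{t'})]\cdot y_l\kappa_r^l\,dr .
\]
Hence $N^i$ has the same conditional expectation given $X_{t'}$ as
\[
\frac1{t'-s}\sum_l\Big(y_l\int_s^{t'}\kappa^l_r\cdot dW_r-\int_s^{t'}D_ry_l\cdot\kappa_r^l\,dr\Big).
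\]
In every $L^m$, the variables $\kappa_r^l$ are bounded by $C$, and $y$ and $D_ry$ by $C(t'-t)$. This gives the estimate.
\end{proof}

Let $\gamma$ be the probability measure on $O=\{|\xi|<1/3\}$ with density proportional to $\exp(-1/(1-9|\xi|^2))$. We denote the density by $\gamma$ as well. Let $\rho$ be a probability measure on $\{|y|\le M\}$. Brenier's theorem \cite{Bre} gives a unique convex function $\psi_\rho$ on $O$ such that $\psi_\rho(0)=0$ and $\nabla\psi_\rho$ carries $\gamma$ to $\rho$. It is $M$-Lipschitz. By uniqueness and the Arzel\`a--Ascoli theorem, it depends continuously on $\rho$.

Extend $\psi_\rho$ to $\R^n$ by the formula $\inf_{\xi'\in O}\{\psi_\rho(\xi')+M|\xi-\xi'|\}$. The extension is convex and $M$-Lipschitz, and its Legendre transform $\psi_\rho^*$ is bounded on $\{|y|\le M\}$. Put
\[
S_\epsilon\psi(\xi)=\sum_{i=1}^n\big(\psi(\xi+\epsilon\iota_i)+\psi(\xi-\epsilon\iota_i)-2\psi(\xi)\big).
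\]
The next lemma bounds the distance to the Brenier map by the Fenchel gap. Related estimates are used in the stability theory of optimal transport \cite{DM,Ruan}.

\begin{lemma}\label{gap}
Let $\psi=\psi_\rho$, $\epsilon\ge0$ and $\ell>1$. If $|y|\le M$ and $\psi$ is differentiable at $\xi$, then
\[
\epsilon|y-\nabla\psi(\xi)|\le n\big(\psi(\xi)+\psi^*(y)-\xi\cdot y\big)+S_\epsilon\psi(\xi).
\]
Moreover,
\[
\int S_\epsilon\psi\,d\gamma\le C\epsilon^2\Big(\int|y|^\ell\rho(dy)\Big)^{1/\ell}+CM\epsilon^3 .
\]
\end{lemma}

\begin{proof}
Let $g=\psi(\xi)+\psi^*(y)-\xi\cdot y$. Fenchel's inequality at $\xi\pm\epsilon\iota_i$ gives
\[
\pm\epsilon(y_i-\partial_i\psi(\xi))\le g+\big[\psi(\xi\pm\epsilon\iota_i)-\psi(\xi)\mp\epsilon\partial_i\psi(\xi)\big].
\]
Both brackets are nonnegative, and their sum is the $i$th second difference. Summing over $i$ proves the first claim.

The function $\epsilon\mapsto\int\psi(\xi+\epsilon\iota_i)\gamma(d\xi)$ has third derivative bounded by $CM$. Its second derivative at zero is $-\int\partial_i\psi\,\partial_i\log\gamma\,d\gamma$. Since $\nabla\log\gamma$ has all moments under $\gamma$, Taylor's formula and H\"older's inequality prove the second claim.
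\end{proof}

\section{Formulation of the control problem and the main results}

We begin with the classical problem in a random environment. Let $B$ and $B^0$ be independent finite-dimensional Brownian motions, where $B^0$ may be absent. Let $(\F_t)$ be their augmented filtration and $(\F^0_t)$ that of $B^0$. We write $\E_t$ for conditional expectation given $\F_t$. The set $\mathcal U$ consists of all $(\F_t)$-progressive processes with values in $U$.

\begin{hypothesis}\label{H1}
The coefficients do not depend on the law. The functions $b,\sigma,h$ are $(\F_t^0)$-progressive and $\Phi$ is $\F_T^0$-measurable. All are continuous in $(x,v)$ and of class $C^2$ in $x$.

(1) We have $\sigma\sigma^\top\ge K^{-1}I$. The quantities $\sigma$, $b(t,0,v)$, $b(t,x,v)-b(t,x,v')$ and the first two $x$-derivatives of $b,\sigma$ are bounded by $K$.

(2) We have $h=h_0(t,x)+h_1(t,x,v)$, each term having the above regularity. With $[\varphi]=|\varphi(0)|+|\varphi_x(0)|+\sup|\varphi_{xx}|$,
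\[
[h_1(t,\cdot,v)]\le K,\qquad[\Phi]\le K,\qquad[h_0(t,\cdot)]\le\kappa(t),
\]
where $\kappa$ is deterministic and $\int_0^T\kappa\,dt\le K$.
\end{hypothesis}

The adjoint equation of $u\in\mathcal U$ is
\begin{equation}\label{adj}
-dp_t=H_x(t,X_t,p_t,q_t,u_t)dt-q_tdB_t-q^0_tdB^0_t,\qquad p_T=\Phi_x(X_T).
\end{equation}
By an \emph{admissible cost} we mean a deterministic pair $(h,\Phi)$ with the regularity and bounds in Hypothesis \ref{H1}(2).

\begin{theorem}[The criterion]\label{main}
Consider \eqref{lin} with any $x$ and $T>0$, and let $U$ be compact with nonempty interior. The following are equivalent.

(i) Condition \eqref{kal} holds.

(ii) For every admissible cost, every extremal is optimal.

(iii) For every admissible cost and every $\alpha\in(0,1/2)$, there is $C$ such that
\begin{equation}\label{EB}
J(u)-\inf_{v\in\mathcal U}J(v)\le C\,\Delta(u)^\alpha\qquad\text{for all }u\in\mathcal U .
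\end{equation}

If \eqref{kal} fails, then (ii) fails for a cost with $\Phi=0$ and $h$ continuous and bounded together with all its $x$-derivatives. If in addition $\Rg G\subset\Rg\Sigma$, this $h$ can be taken $C^\infty$ in $(t,x,v)$ and strictly convex in $v$ for each $t<T$.
\end{theorem}

\begin{theorem}[The error bound]\label{err}
Under Hypothesis \ref{H1}, estimate \eqref{EB} holds for every nonempty compact $U$ and every $\alpha\in(0,1/2)$. The constant depends only on $K,T,\alpha$ and the dimensions. There is a single problem satisfying Hypothesis \ref{H1}, of the form \eqref{lin}, for which \eqref{EB} fails for every $\alpha>1/2$.
\end{theorem}

We now return to \eqref{state}--\eqref{cost}, without $B^0$. A subscript $\mu$ denotes the Lions derivative, whose additional variable is $y$.

\begin{hypothesis}\label{H2}
The functions $b,\sigma,h,\Phi$ are deterministic, measurable in $t$, continuous in $(x,\mu,v)$, of class $C^2$ in $x$ and differentiable in $\mu$. Their Lions derivatives are $C^1$ in $y$. Their first derivatives in $x$ and $\mu$ are $K$-Lipschitz in $(x,\mu,y)$, for the $2$-Wasserstein metric. The functions and these derivatives are bounded by $K$ at $(x,\mu,y)=(0,\delta_0,0)$. Finally, one of the following holds:

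(a) $b$ and $\sigma$ satisfy Hypothesis \ref{H1}(1) uniformly in $\mu$, and $b_\mu,\sigma_\mu$ are bounded by $K$;

(b) the state equation is \eqref{lin}, and \eqref{kal} holds.
\end{hypothesis}

Fix a control $u$, with state $X$ and laws $\mu_t=P_{X_t}$. Its mean-field adjoint equation \cite{BLM,GX} is \eqref{adj} with $\nabla h^u(t,X_t)$ added to the driver and $\nabla\Phi^u(X_T)$ added to the terminal value, where
\[
\nabla h^u(t,y)=\E[H_\mu(t,X_t,\mu_t,p_t,q_t,u_t)(y)],\qquad
\nabla\Phi^u(y)=\E[\Phi_\mu(X_T,\mu_T)(y)].
\]
These fields are gradients, since the Lions derivative is the gradient of the linear functional derivative \cite[Section 5.4]{CD}. We normalize by $h^u(t,0)=\Phi^u(0)=0$. Let $J^u$ be the cost of the classical problem obtained by freezing the law at $\mu_t$ and adding $h^u,\Phi^u$ to $h,\Phi$.

\begin{corollary}\label{mf}
Assume Hypothesis \ref{H2}, and let $0<\alpha<1/2$. Then
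\[
J^u(u)-\inf_{v\in\mathcal U}J^u(v)\le C\Delta(u)^\alpha,
\]
with $C$ independent of $u$.

Suppose also that $b,\sigma$ do not depend on $\mu$, that $h=h_1(t,x,v)+h_2(t,x,\mu)$, and that $\int h_2(t,x,\mu)\mu(dx)$ and $\int\Phi(x,\mu)\mu(dx)$ are convex under mixtures of measures. Then \eqref{EB} holds for $J$ itself. In particular, every extremal, singular or not, is optimal.
\end{corollary}

\begin{remark}
The convexity in the law cannot simply be dropped. For $dX=v\,dt+dB$, $X_0=0$, $U=[-1,1]$ and $J=-(\E X_T)^2$, the control $u\equiv0$ is a singular extremal and is not optimal.
\end{remark}

\section{Quantitative analysis of a backward equation with a divergence driver}

We shall compare the adjoint process with the gradient of a value function. The driver of their difference has no useful Lipschitz bound, but it is dominated by the divergence of a field that has one. We would like to integrate by parts in $x$. The difficulty is that the difference need not be a function of $X_t$. We therefore represent it by conditional vector quantiles, a notion due to Carlier, Chernozhukov and Galichon \cite{CCG}.

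In this section the underlying probability is any measure under which $(W,B^0)$ is an $(\F_t)$-Brownian motion. The process $X$ solves \eqref{ref} with $X_0=x$. Its coefficients are $(\F^0_t)$-progressive and satisfy the bounds of Section 2 uniformly in $\omega$. Let $e$ be a bounded continuous adapted process in $\R^n$ with
\[
de_t=-f_tdt+z_t\,d(W,B^0)_t,\qquad e_T=0,\qquad \E\int_0^T(|f_t|^2+|z_t|^2)dt<\infty .
\]
Let $F(t,x,y,\eta)\in\R^n$ be an $(\F_t^0)$-progressive field, defined for $|y|\le\|e\|_\infty$ and $|\eta|\le3|y|$. We assume that $\nabla_xF$ is bounded and Lipschitz in $(x,y,\eta)$, uniformly in $(t,\omega)$. These two bounds will not enter the estimate.

\begin{proposition}\label{key}
Suppose that $|F|\le L|y|^2$ and
\[
|F(t,x,y,\eta)-F(t,x,y',\eta')|\le L(|y|+|y'|)(|y-y'|+|\eta-\eta'|).
\]
Suppose that, for a nonnegative process $R$, a.e.\ $(t,\omega)$ and all $|\eta|\le3|e_t|$,
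\begin{equation}\label{driver}
\eta\cdot f_t\le(\dv_xF)(t,X_t,e_t,\eta)+L|e_t|(|e_t|+|z_t|)+R_t .
\end{equation}
Then, for $1<m<\infty$,
\[
\Big\|\sup_{t\le T}|e_t|^2\Big\|_{L^m}\le C\Big\|\int_0^TR_tdt\Big\|_{L^m},
\]
where $C$ depends only on $K,L,T,m$ and the dimensions.
\end{proposition}

\begin{proof}
Fix $1<\ell<m$ and $s<s'$ with $\tau=s'-s\le1$. Divide $[s,s']$ by the points $t_j=s+j\delta$, and write $X_j,e_j$ for the values at $t_j$. Below, $o(1)$ denotes random variables that tend to zero in $L^1$ as $\delta\to0$. Put
\[
\Theta=\Big(\E_s\sup_{[s,s']}|e|^{2\ell}\Big)^{1/\ell}.
\]

\emph{Step 1: quantile variables.} Let
\[
Y_j=|e_j|e_j,\qquad\G_j=\F_s\vee\F^0_{t_j}\vee\sigma(X_j).
\]
Let $\rho_j$ be the conditional law of $Y_j$ given $\G_j$, and put $\psi_j=\psi_{\rho_j}$, with $M=\|e\|_\infty^2$. Adjoin a uniform variable $\upsilon$ independent of $\F_T$. By the transfer theorem \cite[Theorem 6.10]{Kal}, there is a Borel function $\xi_j$ of $(\rho_j,Y_j,\upsilon)$ such that
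\[
Y_j=\nabla\psi_j(\xi_j),\qquad \xi_j\text{ has law }\gamma\text{ and is independent of }\G_j .
\]
Set $N_j=\int_{t_j}^{t_{j+1}}(a^{-1}\sigma)(t,X_t)dW_t$.

The increments of $(W,B^0)$ after $t_j$ are independent of $\F_{t_j}\vee\sigma(\upsilon)$. Together with $\G_j$, they determine $X_{j+1}$ and $N_j$. Therefore
\begin{equation}\label{ind}
\xi_j\text{ is independent of }\G_{j+1}\vee\sigma(N_j).
\end{equation}
In particular $\E_s\psi_{j+1}(\xi_j)=\E_s\psi_{j+1}(\xi_{j+1})$. Hence the nonnegative gap
\[
g_j=\psi_{j+1}(\xi_j)+\psi^*_{j+1}(Y_{j+1})-\xi_j\cdot Y_{j+1}
\]
satisfies
\begin{equation}\label{tele}
\E_sg_j=\E_s[(\xi_{j+1}-\xi_j)\cdot Y_{j+1}].
\end{equation}

\emph{Step 2: an energy inequality.} For $\xi\in O$ put
\[
\Psi(y,\xi)=|y|^2+|y|\,y\cdot\xi,\qquad\eta(y,\xi)=\nabla_y\Psi(y,\xi).
\]
The function $\Psi(\cdot,\xi)$ is $C^{1,1}$, with Hessian between $I$ and $3I$, and $|\eta|\le3|y|$. Apply It\^o's formula to its mollifications and pass to the limit:
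\[
\E_s\Psi(e_j,\xi_j)+\frac12\E_s\int_{t_j}^{t_{j+1}}|z|^2dt
\le\E_s\Psi(e_{j+1},\xi_j)+\E_s\int_{t_j}^{t_{j+1}}\eta(e_t,\xi_j)\cdot f_t\,dt .
\]
By \eqref{tele}, the first term on the right equals $\E_s\Psi(e_{j+1},\xi_{j+1})-\E_sg_j$.

Define
\[
F_j(x,y)=\frac1\delta\int_{t_j}^{t_{j+1}}F(t,x,y,\eta(y,\xi_j))dt .
\]
By continuity of the paths, the divergence terms from \eqref{driver} contribute in total $\delta\sum_j\E_s\dv_xF_j(X_j,e_j)+o(1)$.

Now condition on $\F_{t_j}\vee\F^0_T\vee\sigma(\upsilon)$. Then $F_j$ is known, $N_j$ is centered, and the covariance of $N_j$ with $\int_{t_j}^{t_{j+1}}\sigma\,dW$ is $\delta I$. Taylor's formula gives
\[
\delta\,\E_s\dv_xF_j(X_j,e_j)=\E_s[F_j(X_{j+1},e_j)\cdot N_j]+O(\delta^{3/2})\quad\text{in }L^1 .
\]
Sum over $j$ and use $L|e||z|\le\frac14|z|^2+L^2|e|^2$. We obtain
\begin{align}\label{energy}
\frac23|e_s|^2+\frac14\E_s\int_s^{s'}|z|^2dt+\sum_j\E_sg_j
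&\le\frac43\E_s|e_{s'}|^2+\E_s\int_s^{s'}R\,dt+C\tau\Theta\notag\\
&\quad+\sum_j\E_s[F_j(X_{j+1},e_j)\cdot N_j]+o(1).
\end{align}

\emph{Step 3: integration by parts.} The inequality
\[
(|y|y-|y'|y')\cdot(y-y')\ge\tfrac12(|y|+|y'|)|y-y'|^2
\]
shows that
\begin{equation}\label{lip}
|F_j(x,y)-F_j(x,y')|\le4L(|y|+|y'|)|y-y'|\le8L\big||y|y-|y'|y'\big| .
\end{equation}
Define $\tilde e_j$ by $|\tilde e_j|\tilde e_j=\nabla\psi_{j+1}(\xi_j)$. In the last sum of \eqref{energy} we replace $e_j$ first by $e_{j+1}$, and then by $\tilde e_j$.

By \eqref{lip} and Young's inequality, the first replacement costs at most
\[
\frac18\sum_j\E_s|e_{j+1}-e_j|^2+C\sum_j\E_s\Big[|N_j|^2\sup_{[s,s']}|e|^2\Big]
\le\frac14\E_s\int_s^{s'}|z|^2dt+C\tau\Theta+o(1).
\]

For the second, Lemma \ref{gap} with $\epsilon=8nL|N_j|$ gives
\[
8L|N_j|\,|Y_{j+1}-\nabla\psi_{j+1}(\xi_j)|\le g_j+S_\epsilon\psi_{j+1}(\xi_j).
\]
By \eqref{ind}, we may integrate $\xi_j$ against $\gamma$ with $\epsilon$ and $\psi_{j+1}$ fixed. Lemma \ref{gap} and H\"older's inequality then give $\E_sS_\epsilon\psi_{j+1}(\xi_j)\le C\delta\Theta+CM\delta^{3/2}$. So the second replacement costs at most
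\[
\sum_j\E_sg_j+C\tau\Theta+o(1).
\]

Finally, $F_j(X_{j+1},\tilde e_j)$ is measurable with respect to $\G_{j+1}\vee\sigma(\xi_j)$. By \eqref{ind}, we can replace the factor $N_j$ by $\E[N_j\mid\G_{j+1}]$. Also, $\tilde e_j$ and $e_{j+1}$ have the same conditional law given $\F_s$. Apply Lemma \ref{score} conditionally on $\F_s\vee\F^0_{t_{j+1}}$, and then H\"older's inequality. This yields
\[
\sum_j\E_s[F_j(X_{j+1},\tilde e_j)\cdot N_j]\le C\Theta\sum_j\frac{\delta}{\sqrt{(j+1)\delta}}\le C\sqrt\tau\,\Theta .
\]

\emph{Step 4: conclusion.} The terms in $z$ and $g_j$ are absorbed by the left side of \eqref{energy}. Letting $\delta\to0$, we find
\[
|e_s|^2\le2\E_s|e_{s'}|^2+2\E_s\int_0^TR\,dt+C\sqrt\tau\,\Theta .
\]
Take the supremum over rational $s\in[s'-\tau_0,s']$, and use Doob's inequality in $L^m$ and $L^{m/\ell}$. If $\tau_0$ is small, in terms of the stated parameters only, the last term is absorbed. Thus
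\[
\Big\|\sup_{[s'-\tau_0,s']}|e|^2\Big\|_{L^m}\le C\big\||e_{s'}|^2\big\|_{L^m}+C\Big\|\int_0^TR\,dt\Big\|_{L^m}.
\]
Iterating backward from $e_T=0$ completes the proof.
\end{proof}

\section{Estimate of the cost functional by the defect}

\begin{lemma}\label{bdd}
Estimate \eqref{EB} holds for $0<\alpha<1/2$ if Hypothesis \ref{H1} is satisfied with $\|\cdot\|_2$ in place of $[\,\cdot\,]$.
\end{lemma}

\begin{proof}
Mollifying the coefficients in $x$ at a small scale preserves the hypothesis, with $2K$ in place of $K$. By the standard stability estimates, the costs converge uniformly on $\mathcal U$, and the state and adjoint processes of a fixed $u$ converge in $L^2$. Hence $\Delta(u)$ converges too. We may therefore assume that all $x$-derivatives of positive order are bounded, by multiples of $\kappa(t)$ in the case of $h_0$.

Fix $v_0\in U$ and put
\[
b_0=b(\cdot,\cdot,v_0),\qquad b_1=b-b_0,\qquad H_1(t,x,p,v)=p\cdot b_1(t,x,v)+h_1(t,x,v).
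\]
For $0<\delta<1$, let $\mathcal H$ be the mollification of $\min_vH_1$ in $(x,p)$ at scale $\delta$. Then
\[
|\mathcal H|+|\mathcal H_x|\le C(1+|p|),\qquad|\mathcal H_p|\le C,\qquad|\mathcal H-\min_vH_1|\le C\delta(1+|p|).
\]
No constant $C$ below depends on $\delta$.

\emph{Step 1: an approximate value function.} Let $P_{t,s}$ be the operators of Section 2, with the path of $B^0$ fixed. We solve
\begin{equation}\label{mild}
V_t=\E\Big[P_{t,T}\Phi+\int_t^TP_{t,s}\big(h_0(s,\cdot)+\mathcal H(s,\cdot,\nabla V_s)\big)ds\ \Big|\ \F_t^0\Big].
\end{equation}
Conditional expectation does not increase the norms $\operatorname{ess\,sup}_\omega\|\cdot\|_j$. By Lemma \ref{semi}, the right side is a contraction for $\sup_te^{\lambda t}\operatorname{ess\,sup}_\omega\|V_t\|_1$ when $\lambda$ is large.

Since $\|\mathcal H(s,\cdot,\nabla V_s)\|_1\le C(1+\|V_s\|_2)$, the same weights bound the Picard iterates in $\|\cdot\|_2$. By induction they are bounded in every $\|\cdot\|_j$, with constants that for $j\ge3$ depend on the mollifications. Hence $V_t$ is smooth in $x$. Using also the last estimate of Lemma \ref{semi}, we obtain
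\begin{equation}\label{Vb}
\|V_t\|_2\le C,\qquad\|V_t\|_{2+\beta}\le\varpi(t),\qquad\int_0^T\varpi\,dt\le C,
\end{equation}
for a deterministic function $\varpi\ge1$.

Put $\theta_t=\nabla V_t$ and $\Gamma_t(x,y)=\mathcal H(t,x,\theta_t(x)+y)$. The expression inside the conditional expectation in \eqref{mild} solves a backward Kolmogorov equation with adapted coefficients and source. Therefore
\[
V_t+\int_0^t\big(\mathcal LV_s+h_0(s,\cdot)+\Gamma_s(\cdot,0)\big)ds
\]
is an $(\F^0_t)$-martingale. It is bounded in each weighted Sobolev space $H^j(e^{-|x|}dx)$, so it is an integral against $B^0$ of a field smooth in $x$. The It\^o--Wentzell formula applies to $V$ and $\theta$ along any state process. There is no cross variation, because the state is driven by $B$.

In particular, for each $v\in\mathcal U$ with state $X^v$,
\[
J(v)=V_0(x)+\E\int_0^T\big(H_1(t,X^v_t,\theta_t(X^v_t),v_t)-\Gamma_t(X_t^v,0)\big)dt\ge V_0(x)-C\delta .
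\]
Now fix $u$, with state $X$ and adjoint $(p,q,q^0)$. The representation formula for the linear equation \eqref{adj} gives $|p|\le C$. Put
\[
e_t=p_t-\theta_t(X_t),\qquad d_t=H_1(t,X_t,p_t,u_t)-\min_vH_1(t,X_t,p_t,v).
\]
Both processes are bounded by $C$, and $\Delta(u)=\E\int_0^Td_tdt$. Since $H_1$ is Lipschitz in $p$,
\begin{equation}\label{ver}
J(u)-\inf_{\mathcal U}J\le\Delta(u)+C\delta+C\,\E\sup_t|e_t| .
\end{equation}

\emph{Step 2: the equation for $e$.} Let
\[
W_t=B_t+\int_0^t(\sigma^\top a^{-1}b_1)(s,X_s,u_s)ds .
\]
The integrand is bounded. Hence $(W,B^0)$ is a Brownian motion under an equivalent measure $Q$, and all moments of $dQ/dP$ and $dP/dQ$ are bounded. Under $Q$, the state solves \eqref{ref}.

Define $\phi_t(x)=H_1(t,x,\theta_t(x)+e_t,u_t)$. Under $P$, the $i$th component of $\theta_t(X_t)$ has drift
\[
(\nabla^2V_t\,b_1)_i-\partial_ib_0\cdot\theta_t-\operatorname{tr}(\partial_i\sigma^\top\nabla^2V_t\,\sigma)-\partial_ih_0-\partial_{x_i}\Gamma_t(X_t,0).
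\]
Subtract this from \eqref{adj}, and note that the coefficient of $dB$ in $de$ is $q-\nabla^2V\sigma$. We get $de=-f\,dt+z\,d(W,B^0)$ and $e_T=0$, with
\begin{equation}\label{f}
\big|f_t-\nabla\phi_t(X_t)+\nabla_x\Gamma_t(X_t,0)\big|\le C(|e_t|+|z_t|).
\end{equation}
In particular $|f|\le C(1+|z|)$. It\^o's formula for $|e|^2$ and localization show that $z$ and $f$ are square integrable under $Q$.

\emph{Step 3: the divergence structure.} For $0<r\le1$ define
\[
F(t,x,y,\eta)=\eta\Big(\int_0^1\Gamma_t(x-\lambda r\eta,y)d\lambda-\Gamma_t(x,0)\Big).
\]
By \eqref{Vb}, $\Gamma_t$ is $C$-Lipschitz in $(x,y)$ for $|y|\le\|e\|_\infty$. So $F$ satisfies the bounds of Proposition \ref{key} with $L\le C$. Moreover,
\[
\dv_xF=\frac{\Gamma_t(x,y)-\Gamma_t(x-r\eta,y)}r-\eta\cdot\nabla_x\Gamma_t(x,0).
\]

The definitions of $\mathcal H$ and $d_t$ give
\[
\Gamma_t(x,e_t)\le\phi_t(x)+C\delta\quad\text{for all }x,\qquad\phi_t(X_t)\le\Gamma_t(X_t,e_t)+d_t+C\delta .
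\]
The $\beta$-H\"older seminorm of $\nabla\phi_t$ is at most $C\varpi(t)$. Thus, for $|\eta|\le3|e_t|$,
\begin{align*}
\eta\cdot\nabla\phi_t(X_t)
&\le\frac{\phi_t(X_t)-\phi_t(X_t-r\eta)}r+C\varpi(t)r^\beta|e_t|^{1+\beta}\\
&\le\frac{\Gamma_t(X_t,e_t)-\Gamma_t(X_t-r\eta,e_t)}r+R_t,
\end{align*}
where
\[
R_t=\frac{d_t+C\delta}r+C\varpi(t)r^\beta|e_t|^{1+\beta}.
\]
Together with \eqref{f}, this is \eqref{driver}.

\emph{Step 4: choice of the parameters.} Let $\mathcal E=\|\sup_t|e_t|^2\|_{L^m(Q)}$ and $\epsilon=\Delta(u)^{1/m^2}+\delta$. Since $\int_0^Td_tdt$ is bounded, H\"older's inequality bounds its $L^m(Q)$ norm by $C\Delta(u)^{1/m^2}$. Proposition \ref{key} gives
\[
\mathcal E\le C\epsilon/r+Cr^\beta\mathcal E^{(1+\beta)/2},\qquad\text{hence}\qquad\mathcal E\le C\epsilon/r+Cr^{2\beta/(1-\beta)} .
\]
If $\epsilon\le1$, take $r=\epsilon^{(1-\beta)/(1+\beta)}$ to get $\mathcal E\le C\epsilon^{2\beta/(1+\beta)}$. If $\epsilon>1$, this bound holds because $e$ is bounded.

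Insert $\E\sup|e|\le C\mathcal E^{1/2}$ into \eqref{ver} and let $\delta\to0$. As $\Delta(u)\le C$, we obtain \eqref{EB} for all exponents up to $\beta/((1+\beta)m^2)$. This number tends to $1/2$ as $\beta\uparrow1$ and $m\downarrow1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{err}]
Multiply $h_0,h_1,\Phi$ by $\zeta(x/R)$, where $R\ge1$ and $\zeta\in C_c^\infty$ equals one near the origin. The new costs satisfy the bounds of Lemma \ref{bdd} after division by $CR^2$.

All moments of $\sup_t|X^v_t|$ are bounded uniformly in $v$. Hence, for each $N$, the cutoff changes $J$, the adjoint process in $L^2$, and $\Delta$ by $O(R^{-N})$, uniformly on $\mathcal U$. Since $J$ and $\Delta$ are positively homogeneous in the cost,
\[
J(u)-\inf_{\mathcal U}J\le C_NR^2\big(\Delta(u)+R^{-N}\big)^\alpha .
\]
For $0<\Delta(u)\le1$, the choice $R=\Delta(u)^{-1/N}$ gives the exponent $\alpha-2/N$. For $\Delta(u)=0$, let $R\to\infty$ with $N\alpha>2$. For $\Delta(u)>1$, use the boundedness of $J$. Since $N$ and $\alpha<1/2$ are arbitrary, \eqref{EB} follows.

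For the last assertion take $T=2$, $dX=v^1dt+dB$, $U=[-1,1]\times[0,2\pi]$, $\Phi=0$ and
\[
h=e^{-1/t}v^1\quad(t\le1),\qquad h=2|v^1|+1-\cos(v^2-x)\quad(t>1).
\]
The optimal cost is $-\int_0^1e^{-1/t}dt$. For small $\epsilon>0$, put $u^2_t=X_t+\epsilon$ modulo $2\pi$. On $(1,2]$ put $u^1_t=0$. On $[0,1]$ put $u^1_t=1$ if $e^{-1/t}<\sin\epsilon$, and $u^1_t=-1$ otherwise.

Then $p_t=-\min(1,2-t)\sin\epsilon$, so $\Delta(u)=1-\cos\epsilon\le\epsilon^2$. On the other hand,
\[
J(u)-\inf_{\mathcal U}J\ge2\int_{\{e^{-1/t}<\sin\epsilon\}}e^{-1/t}dt\ge\frac{c\,\epsilon}{\log^2\epsilon}
\]
for some $c>0$. This excludes every $\alpha>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (i)$\Rightarrow$(iii)$\Rightarrow$(ii)]
The second implication is immediate. For the first, the cutoff argument above reduces us to costs bounded in $\|\cdot\|_2$. If $\mathcal R=\{0\}$, the state is uncontrolled and $J(u)-\inf J\le\Delta(u)$.

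Otherwise, let $B'$ and $B^0$ be the orthogonal projections of $B$ onto $\Sigma^{-1}(\mathcal R)$ and onto its orthogonal complement. They are independent Brownian motions in these subspaces. Let
\[
dY=AY\,dt+\Sigma\,dB^0,\qquad Y_0=x .
\]
Since $A\mathcal R\subset\mathcal R$, the process $X'=X-Y$ lives in $\mathcal R$ and solves
\[
dX'=(AX'+Gv)dt+\Sigma\,dB' .
\]
By \eqref{kal}, this noise is nondegenerate in $\mathcal R$.

The costs $h(t,Y_t+\cdot,v)$ and $\Phi(Y_T+\cdot)$ are adapted to $B^0$. The adjoint process of the reduced problem is the orthogonal projection of $p$ onto $\mathcal R$, again because $A\mathcal R\subset\mathcal R$. As $\Rg G\subset\mathcal R$, the two problems have the same defect. Lemma \ref{bdd} now applies. The resulting constant depends on the cost only through $K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{mf}]
In the problem $J^u$, the control $u$ has the same state, adjoint process and defect as in the mean-field problem. We have
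\[
[h^u(t,\cdot)]\le C(1+\E|p_t|+\E|q_t|).
\]
The usual $L^2$ estimates bound the integral of the right side, and $[\Phi^u]$, uniformly in $u$. So Theorem \ref{err} applies in case (a), and the implication just proved applies in case (b).

Under the additional assumptions, the linear derivatives of the two convex functionals, at $\mu_t$ and $\mu_T$, are $h_2(t,\cdot,\mu_t)+h^u(t,\cdot)$ and $\Phi(\cdot,\mu_T)+\Phi^u$, up to constants. Convexity gives $J(v)-J(u)\ge J^u(v)-J^u(u)$ for all $v$. This proves the second claim.
\end{proof}

\section{The construction of non-optimal extremals}

It remains to prove the negative half of Theorem \ref{main}. Throughout this section the state equation is \eqref{lin}, condition \eqref{kal} fails, and $\Phi=0$. Constants may depend on $A,G,\Sigma,T$ and on the vectors chosen below.

\subsection{A control direction outside the range of the noise}

\begin{lemma}\label{unm}
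If $\Rg G\not\subset\Rg\Sigma$, there is a non-optimal extremal for a continuous $h$ that is bounded together with all its $x$-derivatives.
\end{lemma}

\begin{proof}
Since $U$ has nonempty interior, we can choose $v_0,v_1\in U$ and $\nu$ with
\[
\Sigma^\top\nu=0,\qquad\nu\cdot g=1,\qquad g:=G(v_1-v_0).
\]
Under the constant control $v_1$, the state is $\bar x(t)+N_t$. Here $\bar x$ is deterministic, and $dN=AN\,dt+\Sigma\,dB$ with $N_0=0$.

Take $\lambda>0$ with $\lambda\operatorname{tr}(\Sigma\Sigma^\top)\le1/16$. Take $r>0$ such that, for $|y|\le r$ and $0\le t\le r$,
\[
|\nu\cdot Ay|\le\tfrac18,\qquad2\lambda|y\cdot Ay|\le\tfrac1{16},\qquad(\nu+2\lambda y)\cdot e^{tA}g\ge\tfrac12 .
\]
Fix $0<\epsilon<\min(\lambda r^2,r/8,T/8)$ and put
\[
\psi(t,y)=\epsilon-t/4-\nu\cdot y-\lambda|y|^2,\qquad\psi_t=\psi(t,N_t),\qquad\tau=\inf\{t:\psi_t=0\}.
\]
We have $\nu\cdot N_t=\int_0^t\nu\cdot AN_s\,ds$. Until $|N|$ reaches $r$, it follows that $\psi_t\le\epsilon-t/8-\lambda|N_t|^2$. Therefore $\tau\le8\epsilon$ and $|N|<r$ on $[0,\tau]$. On this interval the drift of $\psi_t$ is at least $-1/2$.

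Let $\varphi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. Let $\zeta\in C_c^\infty$ be nonnegative and equal to one on $\{|y|\le r\}$. Let $l:U\to[0,1]$ be Lipschitz, with $l(v_0)=0$ and $l(v_1)=1$. Define
\begin{gather*}
\rho(t,\bar x(t)+y)=\varphi(\psi(t,y))\zeta(y),\\
h(t,x,v)=l(v)\rho(t,x)+K'\operatorname{dist}(v,\{v_0,v_1\}).
\end{gather*}

Let $u=v_1$ before $\tau$ and $u=v_0$ afterward. Its adjoint process is bounded, does not depend on $K'$, and vanishes after $\tau$. On $\{t<\tau\}$,
\[
g\cdot p_t=\E_t\int_t^\tau\nabla\rho(s,X_s)\cdot e^{(s-t)A}g\,ds
\le-\frac12\E_t\int_t^\tau\varphi'(\psi_s)ds\le-\varphi(\psi_t).
\]
The last inequality is It\^o's formula, with $\varphi(\psi_\tau)=0$ and $\varphi''\ge0$.

Thus $H^u(t,v_1)-H^u(t,v_0)=g\cdot p_t+\rho(t,X_t)$ is nonpositive before $\tau$ and nonnegative after it. For large $K'$, the minimum of $H^u(t,\cdot)$ is attained in $\{v_0,v_1\}$. Hence $u$ is an extremal. However, $J(u)>0=J(v_0)$.
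\end{proof}

\subsection{Control inside the range of the noise}

Now let $\Rg G\subset\Rg\Sigma$. We construct the adjoint process forward in time, and choose its martingale part so that it reaches zero at $T$ from a nonzero initial value. We exploit the weak averaging of oscillations in a direction that the noise reaches only indirectly. The same feature underlies the H\"older assumptions in the strong uniqueness theory of degenerate equations \cite{CdR}.

Choose $\nu$ with $\Sigma^\top\nu=0$ that is not orthogonal to $\mathcal R$. Then $G^\top\nu=0$. Choose $r_0\in\R$ and $c,v_0\in\R^k$ such that $\nu\cdot e^{r_0A}Gc\ne0$ and the closed ball of center $v_0$ and radius $2|c|$ lies in $U$. Put
\[
G(t)=e^{-tA}G,\qquad\Sigma(t)=e^{-tA}\Sigma,\qquad g(t)=G(t)c,\qquad\nu(t)=e^{tA^\top}\nu .
\]
Then $\Rg G(t)\subset\mathcal R$, and
\begin{equation}\label{slow}
|G(s)^\top\nu(t)|+|\Sigma(s)^\top\nu(t)|\le C|t-s| .
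\end{equation}
Let $\Pi$ be the orthogonal projection onto $\mathcal R$. Let $\mathcal N$ be the span of all the $\nu(t)$, and put $\mathcal P=\Pi\mathcal N\ne\{0\}$.

We use the state $Z_t=e^{-tA}X_t$. This change of variables does not affect the defect. The running cost will be
\begin{equation}\label{hc}
\tilde h(t,z,v)=\frac{w(t)}2|v-v_0-\phi(t,z)c|^2,\qquad w(t)=\exp\big(-(T-t)^{-1/2}\big),
\end{equation}
with a scalar function $|\phi|\le1$ to be chosen. Consider the system
\begin{equation}\label{sys}
\begin{aligned}
u_t&=v_0+\phi(t,Z_t)c-G(t)^\top\pi_t/w(t),\\
dZ_t&=G(t)u_t\,dt+\Sigma(t)dB_t,\\
d\pi_t&=-(g(t)\cdot\pi_t)\,\Pi\nabla\phi(t,Z_t)\,dt+dM_t .
\end{aligned}
\end{equation}
Suppose that the continuous martingale $M$ is given, and that $\phi$ has bounded derivatives on compact subintervals of $[0,T)$. Then \eqref{sys} is pathwise an ordinary differential equation with additive continuous forcing. Its coefficients are locally Lipschitz with linear growth, so it has a unique adapted solution on such intervals.

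Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi=1/2$. The \emph{pulse} on an interval $[s,t_*]\subset[0,T)$ of length $\tau$ is
\[
\phi(t,z)=\chi_t\sin(\Lambda^7\nu_*\cdot z),
\]
where
\[
\Lambda=\tau^{-n},\qquad\delta=\Lambda^{-6},\qquad\chi_t=\chi((t_*-t)/\delta),\qquad\nu_*=\nu(t_*).
\]
One pulse can remove any prescribed multiple of $\Pi\nu_*$ from $\pi$, up to a small error.

\begin{lemma}\label{pulse}
Let $\tau$ be small enough and $0<\varrho\le\Lambda^{-10}w(t_*)$. Let $Z_s$, $\pi_s\in\mathcal P$ and $a\in\R$ be $\F_s$-measurable, with $|\pi_s|+|a|\le\varrho$. There is a bounded continuous $\mathcal P$-valued martingale $M$ on $[s,t_*]$ for which the solution of \eqref{sys} satisfies, almost surely,
\[
\sup_{[s,t_*]}|\pi|\le C\Lambda\varrho,\qquad|\pi_{t_*}-\pi_s+a\,\Pi\nu_*|\le C\varrho/\Lambda .
\]
\end{lemma}

\begin{proof}
Put $t'=t_*-\delta$ and
\begin{gather*}
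\vartheta_t=\Lambda^7\nu_*\cdot\Big(Z_s+\int_s^tG(r)v_0\,dr+\int_s^t\Sigma(r)dB_r\Big),\\
I=\int_{t'}^{t_*}\Lambda^7\chi_t\cos\vartheta_t\,dt,\qquad L_t=\E_t\cos\vartheta_{t'}-\E_s\cos\vartheta_{t'} .
\end{gather*}
Thus $|I|\le\Lambda$ and $|L|\le2$, and $L$ is constant on $[t',t_*]$.

The analytic function $r\mapsto\Sigma^\top e^{rA^\top}\nu$ is not identically zero, since $\Rg G\subset\Rg\Sigma$ and $\nu\cdot e^{r_0A}Gc\ne0$. By the Cayley--Hamilton theorem, it vanishes at zero to order at most $n-1$. Given $\F_s$, the phase $\vartheta_{t'}$ is therefore Gaussian with variance
\[
\Lambda^{14}\int_\delta^\tau|\Sigma^\top e^{rA^\top}\nu|^2dr\ge C^{-1}\Lambda^{12}.
\]
So $\cos\vartheta_{t'}$ has conditional mean $0$ and variance $1/2$, up to errors exponentially small in $\Lambda$.

During the pulse the phase hardly moves. Indeed, \eqref{slow} gives
\[
\E_s|\vartheta_t-\vartheta_{t'}|\le C\Lambda^7\delta^{3/2}=C\Lambda^{-2}\qquad(t'\le t\le t_*).
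\]
Hence $\E_s|I-\frac\Lambda2\cos\vartheta_{t'}|\le C/\Lambda$. For small $\tau$ it follows that
\[
|\E_sI|\le1,\qquad\E_s[IL_{t_*}]\ge\Lambda/5 .
\]

Write $g_*=g(t_*)$ and $\eta=\Pi\nu(t_*+r_0)/(\nu\cdot e^{r_0A}Gc)$. Then $\eta\in\mathcal P$, $|\eta|\le C$, $g_*\cdot\eta=1$ and $g_*\cdot\Pi\nu_*=0$. Define
\[
\lambda=\frac{a-(g_*\cdot\pi_s)\E_sI}{\E_s[IL_{t_*}]},\qquad\zeta=g_*\cdot\pi_s+\lambda L_{t_*}.
\]
We have $|\lambda|\le C\varrho/\Lambda$, $|\zeta|\le C\varrho$ and $\E_s[\zeta I]=a$. Take
\[
M_t=\lambda L_t\,\eta+\big(\E_t[\zeta I]-a\big)\Pi\nu_* .
\]
This martingale vanishes at $s$ and is bounded by $C\Lambda\varrho$.

The solution of \eqref{sys} has the form
\[
\pi_t=\pi_s+M_t-y_t\,\Pi\nu_*,\qquad
y_t=\int_s^t\Lambda^7\chi_r\cos(\Lambda^7\nu_*\cdot Z_r)\,g(r)\cdot\pi_r\,dr .
\]
Let $S=\sup_{[s,t_*]}|\pi|$. On $[t',t_*]$ we have $g_*\cdot\pi_r=\zeta$, and hence $|g(r)\cdot\pi_r-\zeta|\le C\delta S$. Consequently $S\le C\Lambda(\varrho+\delta S)$. Since $\Lambda\delta$ is small, $S\le C\Lambda\varrho$.

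By \eqref{slow} and the assumption on $\varrho$, the true phase satisfies
\[
|\Lambda^7\nu_*\cdot Z_r-\vartheta_r|\le C\Lambda^7\big(\delta^2+S/w(t_*)\big)\le C\Lambda^{-2}.
\]
Therefore $|y_{t_*}-\zeta I|\le C\Lambda(\Lambda^{-2}\varrho+\delta S)\le C\varrho/\Lambda$. The second estimate now follows from
\[
\pi_{t_*}-\pi_s+a\,\Pi\nu_*=\lambda L_{t_*}\eta+(\zeta I-y_{t_*})\Pi\nu_* .\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{main}]
By Lemma \ref{unm}, only the case $\Rg G\subset\Rg\Sigma$ remains.

\emph{Step 1: decomposition of a vector.} Let $t_1,\dots,t_n\in[0,T]$ be equally spaced with a small step $\tau$. We claim that every $\pi\in\mathcal P$ can be written as
\begin{equation}\label{dec}
\pi=\sum_{i=1}^na_i\,\Pi\nu(t_i),\qquad\sum_i|a_i|\le C\tau^{1-n}|\pi|,
\end{equation}
with $a_i$ linear in $\pi$.

Indeed, the vectors $\tau^{-l}(e^{\tau A^\top}-\mathrm{Id})^l\nu$, $0\le l<n$, belong to $\mathcal N$. As $\tau\to0$ they converge to the family $(A^\top)^l\nu$, which spans $\mathcal N$. For small $\tau$ they therefore span $\mathcal N$ with uniformly bounded coefficients. Apply the automorphism $e^{t_1A^\top}$ of $\mathcal N$, expand the powers, and project by $\Pi$. This proves \eqref{dec}.

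\emph{Step 2: the cascade.} For a large $j_0$ and all $j\ge j_0$, put
\[
\tau_j=j^{-2},\qquad s_j=T-n\sum_{i\ge j}\tau_i .
\]
Then $s_{j_0}>0$ and $n/j\le T-s_j\le2n/j$. Set $\phi=0$ on $[0,s_{j_0}]$. Divide each $[s_j,s_{j+1}]$ into $n$ intervals of length $\tau_j$, and let $\phi$ be the pulse on each of them.

Every derivative of $\phi$ is bounded by a constant times a power of $(T-t)^{-1}$, while $w$ vanishes to infinite order at $T$. Thus \eqref{hc} extends to a $C^\infty$ function on $[0,T]\times\R^n\times U$ with bounded derivatives. The cost $h(t,x,v)=\tilde h(t,e^{-tA}x,v)$ has all the properties stated in the theorem.

Choose $\pi_0\in\mathcal P$ with $|\pi_0|=2^{-j_0}$, and let $M=0$ on $[0,s_{j_0}]$. Then $\pi=\pi_0$ on that interval. Suppose that \eqref{sys} has been solved up to $s_j$, with $\pi_{s_j}\in\mathcal P$ and $|\pi_{s_j}|\le2^{-j}$. Decompose $\pi_{s_j}$ as in \eqref{dec}, using the right endpoints of the next $n$ intervals. On the $i$th interval apply Lemma \ref{pulse} with
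\[
a=a_i,\qquad\varrho=C_1\tau_j^{1-n}2^{-j}.
\]

We check its assumptions. First, $w\ge e^{-\sqrt{j+1}}$ on $[0,s_{j+1}]$ and $\Lambda=j^{2n}$. So $\varrho\le\Lambda^{-10}w$ there for all $j\ge j_0$, if $j_0$ is large. Second, at the start of the $i$th interval, $\pi$ differs from $\sum_{l\ge i}a_l\Pi\nu(t_l)$ by at most $nC\varrho/\Lambda$. Hence $|\pi|+|a_i|\le\varrho$, if first $C_1$ and then $j_0$ are chosen large.

After the last of the $n$ pulses,
\[
|\pi_{s_{j+1}}|\le nC\varrho/\Lambda=nCC_1\tau_j2^{-j}\le2^{-j-1}.
\]
This continues the induction and defines a solution on $[0,T)$.

\emph{Step 3: $u$ is an extremal.} On $[s_j,s_{j+1}]$ we have $|\pi|/w\le C\Lambda^{-9}$. On $[0,s_{j_0}]$ we have $|\pi|/w\le2^{-j_0}e^{\sqrt{j_0}}$. For large $j_0$ it follows that $|G(t)^\top\pi_t|/w(t)\le|c|$ throughout, so $u\in\mathcal U$.

From \eqref{hc} and \eqref{sys},
\[
\tilde h_z(t,Z_t,u_t)=(g(t)\cdot\pi_t)\nabla\phi(t,Z_t).
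\]
Since $M$ is a bounded martingale on each $[0,s_j]$,
\[
\pi_t=\E_t\Big[\pi_{s_j}+\int_t^{s_j}\Pi\tilde h_z(r,Z_r,u_r)dr\Big]\qquad(t\le s_j).
\]
Letting $j\to\infty$ gives $\pi_t=\Pi\tilde p_t$, where $\tilde p_t=\E_t\int_t^T\tilde h_z(r,Z_r,u_r)dr$ is the adjoint process of $u$ in the variable $Z$.

The part of the Hamiltonian that depends on $v$ is therefore
\[
G(t)^\top\pi_t\cdot v+\frac{w(t)}2|v-v_0-\phi(t,Z_t)c|^2 .
\]
Its minimizer over $\R^k$ is $u_t$. Hence $\Delta(u)=0$.

\emph{Step 4: $u$ is not optimal.} The feedback $v_0+\phi(t,z)c$ is bounded, and Lipschitz in $z$ on each $[0,s_j]$. It defines a control in $\mathcal U$ with cost zero. On the other hand, $\pi_0\in\mathcal R\setminus\{0\}$, so the analytic function $G(t)^\top\pi_0$ does not vanish identically. Therefore
\[
J(u)\ge\int_0^{s_{j_0}}\frac{|G(t)^\top\pi_0|^2}{2w(t)}dt>0.\qedhere
\]
\end{proof}

\begin{remark}
In Example \ref{ex}, we have $\mathcal R=\R^2$, while $\Rg G=\Rg\Sigma$ is the velocity axis. The last construction applies with $\nu=(1,0)$. Each pulse oscillates in the predicted position $X^1_t+(t_*-t)X^2_t$. Adding an independent Brownian motion of any positive intensity to the position makes \eqref{kal} true. For the perturbed system, every extremal of every admissible cost is optimal.
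\end{remark}

\end{document}
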